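\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Memory Cost of Online Learning in\\ Kernelized Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the regret guarantees of model-based algorithms for kernelized Markov decision processes can be matched by model-free ones, meaning algorithms that store much less than a model. They cannot. With states in $\R^m$ and a kernel of rank $d$, the model has about $md$ parameters. We construct instances on which every learner with at most $c\,md/g^2$ bits of memory has linear regret for $2^g$ episodes, where $g$ can be as large as a power of $d$. On these instances the optimal action-value function lies in the reproducing kernel Hilbert space, is linear in $O(m)$ known features, and is described by $m$ bits. We also give an algorithm that carries $\tilde O(md)$ bits between episodes and has regret $\sqrt{T\ln T}$ times a polynomial in the problem size. Hence, for $m$ between $\log^2 d$ and $d/\log d$ in order of magnitude, the memory needed for sample-efficient learning is $md$ up to logarithmic factors. This is also the worst-case order of the maximum information gain of the transition kernel.
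\end{abstract}

\section{INTRODUCTION}

An agent in online reinforcement learning (RL) must collect reward in a Markov decision process (MDP) that it does not know. A model-based agent estimates the dynamics and plans with the estimate. A model-free agent keeps a smaller object, such as a value function. The usual formal distinction is storage: an algorithm is model-free if it uses asymptotically less space than a description of the MDP \citep{strehl,jin}. In tabular MDPs, model-free algorithms attain the minimax regret for large $T$, up to logarithmic factors \citep{li}.

With continuous states one needs structure. \citet{cg} introduced kernelized MDPs, in which the mean reward and the mean next state belong to a reproducing kernel Hilbert space (RKHS). Their algorithm GP-UCRL has regret $\tilde O\big((\gamma_T(R)+\gamma_{mT}(P))\sqrt T\big)$ after $T$ steps, up to horizon, norm and Lipschitz factors. Here $\gamma_T(R)$ and $\gamma_{mT}(P)$ are the maximum information gains of the reward and transition kernels. GP-UCRL is model-based, and their paper ends by asking whether a model-free algorithm can have a comparable guarantee.

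The potential saving is large. For states in $\R^m$ and a kernel of rank $d$, the dynamics have $md$ parameters, while a value function in the RKHS has $d$. The question is most interesting when the optimal value function really is this simple, since then nothing prevents a small agent from representing the answer. We show that a small agent still cannot find it, and we determine how much memory is required.

\subsection*{Overview of Main Results}

Our first result answers the question in the negative. It applies to every algorithm, with no restriction on computation or on how states are processed.

\begin{result}[Lower bound for model-free learning, informal]
Let $\log d\le g$ and $g\log d\ll m\ll d/g$. There is a family of kernelized MDPs with horizon $O(g^2)$ on which every learner with at most $c\,md/g^2$ bits has worst-case regret linear in the number of episodes, for $2^g$ episodes. In each of these MDPs the optimal action-value function $Q^\star$ is linear in $O(m)$ known features.
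\end{result}

The second result shows that $md$ is the right order. This needs a new algorithm, because least-squares confidence sets involve a $d\times d$ covariance matrix, which is larger than the model when $m\ll d$.

\begin{result}[Regret with model-sized memory, informal]
For every kernel of rank $d$ and smooth additive noise, Algorithm~\ref{alg} carries $\tilde O(md)$ bits between episodes and has regret $\mathrm{poly}(m,d,H,B)\sqrt{T\ln T}$. Here $H$ is the horizon and $B$ bounds the RKHS norms.
\end{result}

For kernels of rank $d$ one has $\gamma_{mT}(P)=\tilde O(md)$. In the worst case, then, the information gain that controls the regret of GP-UCRL is also, up to logarithms, the number of bits that any sample-efficient learner must keep.

\paragraph{Related Work}
Regret bounds for unknown mean dynamics were developed by \citet{ovr,cg,kakade,curi} and, recently, \citet{flynn}. All of these algorithms are model-based. We know of no earlier memory lower bound for this setting.

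\citet{tu} prove polynomial gaps between particular model-based and model-free methods for linear quadratic control. \citet{sun} prove an exponential separation in factored MDPs under a different definition, in which a model-free learner sees a state only through a given class of value functions. As they note, enlarging that class can remove the obstruction. Our learners see the whole state. \citet{dong} show that $Q^\star$ can be much more complex than the dynamics, whereas in our instances it is much simpler.

Our lower bound draws on two lines of work. The first is memory lower bounds for learning \citep{raz} and optimization. \citet{marsden} showed that a small memory cannot keep producing independent vectors nearly orthogonal to a random matrix without rereading the matrix, and \citet{blanchard} applied this idea recursively. His tolerances shrink geometrically with the depth of the recursion, which gives lower bounds polynomial in the inverse accuracy. We keep all levels at one scale by restricting queries to a code that meets every low-dimensional subspace in few points, a robust analogue of subspace-evasive sets \citep{dvir}. This gives an exponential bound at constant accuracy.

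The second is the hardness of RL with a linear $Q^\star$ \citep{weisz,wang}. From there we borrow the device of nearly orthogonal actions with geometrically shrinking second chances. Those instances are hard for all learners, whereas ours have polynomial sample complexity once the model fits in memory.

Our algorithm computes an exploration design inside an estimated model, as in \citet{dec}, using the log-determinant barrier of \citet{foster}. It estimates gradients by the median of means \citep{hsu}. The additional idea is to use the model's own predicted covariance as a preconditioner, so that no covariance has to be stored.

\section{PROBLEM STATEMENT}

An agent interacts for $\tau$ episodes of $H$ periods with an MDP that has state space $\R^m$, action space $\mathcal A$ and a fixed initial state $s_1$. We write $T=\tau H$ and $z_h=(s_h,a_h)$.

\paragraph{Kernel structure}
The agent knows a measurable feature map $\phi:\R^m\times\mathcal A\to\R^d$ with $\norm{\phi}_2\le1$. The next state and the reward satisfy
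\begin{equation}\label{model}
y_h:=(s_{h+1},r_h)=W_\star\phi(z_h)+\epsilon_h,\qquad
W_\star\in\mathcal W:=\{W\in\R^{(m+1)\times d}:\norm{W}_F\le B\},
\end{equation}
where $W_\star$ is unknown and $B\ge1$ is known. The noise vectors are independent with law $\nu\otimes\mathcal N(0,1)$, for a known centered law $\nu$ on $\R^m$. This is the kernelized MDP of \citet{cg} with $k_R(z,z')=\ip{\phi(z)}{\phi(z')}$ and $k_P((z,i),(z',j))=k_R(z,z')\mathbf 1\{i=j\}$. Both RKHS norms are at most $B$.

\paragraph{Regret}
A policy is a rule for acting during one episode, possibly randomized and history-dependent. Let $V_h^\star$ and $Q_h^\star$ be the optimal value and action-value functions at period $h$, and let $r_{l,h}$ be the reward at period $h$ of episode $l$. We study
\[
\Regret(T)=\tau V_1^\star(s_1)-\E\sum_{l=1}^\tau\sum_{h=1}^H r_{l,h}.
\]

\begin{definition}[Learner with $N$ bits]\label{learner}
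The learner has a random seed of unlimited length, independent of the environment, which it can read at any time. It enters episode $l$ with a word $\mu_l\in\{0,1\}^N$, where $\mu_1=0$. Its actions in episode $l$, and the next word $\mu_{l+1}$, are measurable functions of $l$, the seed, $\mu_l$ and the observations made so far in episode $l$. These functions may depend arbitrarily on $\phi,\nu,B,H$ and $T$.
\end{definition}

Only information carried from one episode to the next is counted. This includes network weights, covariance matrices and replay buffers.

\paragraph{Notations}
We write $\log$ for the logarithm to base two. For a matrix $X$ and $\Sigma\succeq0$, let $\norm{X}_\Sigma^2=\tr(X\Sigma X^\top)$. For a policy $\pi$ and $W\in\mathcal W$, let $V_\pi(W)$ be the expected total reward of $\pi$ in the MDP with parameter $W$, and let
\[
\Sigma_\pi(W)=\E_W^\pi\sum_{h=1}^H\phi(z_h)\phi(z_h)^\top .
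\]

\section{ALGORITHM}

\subsection{Representing Uncertainty}

We represent uncertainty by an estimate $W$ and a single number $\eta>0$. For each such pair, fix a policy $p=\pi(W,\eta)$ such that, with $\Lambda(W,\eta):=\eta^2I+\Sigma_p(W)$,
\begin{equation}\label{design}
V_\pi(W)+\eta\tr\big(\Lambda(W,\eta)^{-1}\Sigma_\pi(W)\big)\le V_p(W)+2\eta d
\qquad\text{for every policy }\pi.
\end{equation}
Lemma~\ref{lem:design} shows that such a policy exists. In the model $W$, it is nearly optimal and it covers the features of every nearly optimal policy. The matrix $\Lambda(W,\eta)$ takes the place of the empirical covariance, and it can be recomputed from $(W,\eta)$ in every episode.

\subsection{Model-Implied Design (MID) Algorithm}

MID works in epochs, each of which halves $\eta$. Within an epoch it improves a working estimate $W$ by gradient steps, preconditioned by the matrix of the previous estimate $W_0$. It uses the constants
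\[
K_1=6BH,\quad K_2=7d+200B^2H^3K_1^2,\quad K_3=(2+6dH^2K_1^2)K_2,\quad K_4=H(4B^2+m+1)K_3 .
\]

\begin{algorithm}[h]
\caption{MID}\label{alg}
\begin{algorithmic}
\STATE Set $W_0=W=0$ and $\eta=B\sqrt H$.
\WHILE{episodes remain}
\STATE Let $\Lambda=\Lambda(W_0,\eta)$, $\beta=\eta/(8K_1)$ and $\xi=\eta/(512K_1^3K_3)$.
\STATE Run $\pi(W,\eta/2)$ for $\lceil16\ln T\rceil$ batches of $\lceil64K_4/\xi^2\rceil$ episodes each.
\STATE In each batch, average $G=\sum_{h=1}^H(W\phi(z_h)-y_h)\phi(z_h)^\top$ over the episodes.
\STATE Let $\widehat G$ be a batch average within $2\xi/3$, in $\norm{\cdot}_{\Lambda^{-1}}$, of more than half of the batch averages. If there is none, take the first.
\IF{$\norm{\widehat G}_{\Lambda^{-1}}\le\beta$}
\STATE Set $W_0\leftarrow W$ and $\eta\leftarrow\eta/2$. A new epoch begins.
\ELSE
\STATE Replace $W$ by the projection of $W-\widehat G\Lambda^{-1}/(8K_3)$ onto $\mathcal W$ in the norm $\norm{\cdot}_\Lambda$.
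\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Between episodes MID stores $W_0$, $W$, the batch sums and a few counters. Let $Z=(2mdHBT)^{C_0}$ for a sufficiently large absolute constant $C_0$. Stored matrix entries are clipped to $[-Z,Z]$ and rounded toward zero to multiples of $1/Z$.

\paragraph{Computational issues}
Finding $\pi(W,\eta)$ is a planning problem in a known model. As with GP-UCRL, no bound on running time is claimed. Scratch space used within an episode is not counted, in either the upper or the lower bound.

\section{MAIN RESULTS}

We state the two theorems and derive their consequences here. The theorems are proved in the appendices.

\subsection{Preliminaries and assumptions}

For laws with densities $f$ and $f'$, let $D^2=\int(\sqrt f-\sqrt{f'})^2$ be the squared Hellinger distance. Recall that $\int|f-f'|\le2D$. Let $\nu_x$ be the translate of $\nu$ by $x$.

\paragraph{Smooth noise assumption (S)}
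We have $\int\norm{x}_2^2\,\nu(dx)\le m$, and $D^2(\nu_x,\nu_{x'})\le3\norm{x-x'}_2^2$ for all $x,x'$.

\medskip
Assumption (S) holds for $\mathcal N(0,I)$. It also holds for \emph{cosine noise}, whose coordinates are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Indeed, $D^2$ is subadditive over products, and the one-dimensional densities have $\int((\sqrt f)')^2=1/4$ and $\pi^2/4$, respectively.

\paragraph{The Lipschitz condition}
\citet{cg} assume that the expected optimal value of the next state is Lipschitz in the mean of that state. We read this condition for translates of the known noise law, as their linear quadratic example requires. Imposed on all distributions, it would force the value function to be affine. Under (S), if $|V^\star_{h+1}|\le2$ then $x\mapsto\int V^\star_{h+1}\,d\nu_x$ is $7$-Lipschitz. So with cosine noise the instances below satisfy the condition with an absolute constant.

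\subsection{Regret Lower Bound for Model-Free Learners}

\begin{theorem}[Small memory forces linear regret]\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $b\ge1$, and let $m,d,g,H$ be positive integers with
\begin{equation}\label{range}
g\ge\log d,\qquad m\ge Cg\log d,\qquad d\ge Cgm,\qquad H>2g^2 .
\end{equation}
Then there are a finite action set, an initial state, a feature map $\phi$ and a family $\mathcal M$ of matrices of Frobenius norm at most $B=2b\sqrt{md}$, such that the following hold for every noise law $\nu$ supported in $[-b,b]^m$.
\begin{enumerate}
\item[(i)] There are known sets $\mathcal S_h$ containing every state that can occur at period $h$, and a known subvector $\psi$ of $2\phi$ with at most $34m$ coordinates, such that for each $W_\star\in\mathcal M$,
\[
Q_h^\star(s,a)=\ip{\theta_\star}{\psi(s,a)}\qquad\text{for all }h,\ s\in\mathcal S_h,\ a\in\mathcal A .
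\]
The vector $\theta_\star$ has norm $\sqrt2$ and takes at most $2^m$ values over $\mathcal M$. Moreover, $|V_h^\star|\le2$ everywhere.
\item[(ii)] For every learner with $N\le c\,md/g^2$ bits there is $W_\star\in\mathcal M$ such that, with probability at least $3/4$, each of the first $2^g$ episodes opens with an action $a$ for which $Q_1^\star(s_1,a)\le V_1^\star(s_1)-4/5$. In particular,
\[
\Regret(\tau H)\ge 3\tau/5\qquad\text{for all }\tau\le2^g .
\]
\end{enumerate}
\end{theorem}

\paragraph{Interpretation of the bound}
Fix $0<\delta<1/5$ and take $g\asymp d^\delta$, $m\asymp d^{1-\delta}$ and $H\asymp d^{2\delta}$, subject to \eqref{range}. A learner with $o(d^{2-3\delta})$ bits then needs $2^{\Omega(d^\delta)}$ episodes. This covers every algorithm that stores polylogarithmically many RKHS functions per period, with polylogarithmically many bits per coefficient, since these take $\tilde O(dH)=\tilde O(d^{1+2\delta})$ bits. The theorem also allows deterministic transitions.

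\paragraph{Proof Sketch for Theorem~\ref{lower}}
An action is a \emph{key} $u$ of about $m/3$ bits, with a codeword $w(u)\in\R^n$, where $n\asymp d/g$. The dynamics subject the key to $2g$ tests in order. Test $j$ writes $A_jw(u)$ into the state and checks that it is small. Here $A_j$ is an unknown Gaussian matrix with $k\asymp m/g$ rows. The optimal key passes every test.

(a) In any short list of distinct codewords, most are far from the span of their predecessors. So the probability that more than half of $q$ adaptively chosen keys pass a given test is at most $2^{-kq/8}$.

(b) For $q\asymp n$ we have $kq\asymp md/g^2$, and this probability survives a union bound over all memory words. Thus a stretch of episodes that sends at most $q$ distinct keys to test $j$ sends at most $q/2$ to test $j+1$.

(c) The time needed to send more than $q$ distinct keys to a test therefore doubles from one test to the next. In $2^g$ episodes, too few keys pass all tests to identify the optimal one.

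(d) After a failed test, the agent exchanges its key for another, at half the stake. The exchange is priced so that the optimal value of submitting a key does not depend on which tests it passes. This removes the matrices $A_j$ from $Q^\star$.

\subsection{Regret Bound for MID}

\begin{theorem}[Model-sized memory suffices]\label{upper}
Let (S) hold and let $T\ge2$. MID is a learner with $O\big(md\log^2(2mdHBT)\big)$ bits. For every feature map $\phi$ and every $W_\star\in\mathcal W$, it satisfies
\[
\Regret(T)\le(2mdHB)^{C_1}\sqrt{T\ln T},
\]
where $C_1$ is an absolute constant.
\end{theorem}

The two theorems locate the memory at which learning becomes sample-efficient.

\begin{corollary}[Memory threshold]
Fix $e\ge1$ and $0<\alpha<1$. There is $C'=C'(e,\alpha)$ such that, whenever $C'\log^2d\le m\le d/(C'\log d)$, there is a family as in Theorem~\ref{lower}, with cosine noise, $H=O(\log^2d)$ and $T=d^{O(1)}$, on which:
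\begin{enumerate}
\item[(a)] every learner with worst-case regret at most $d^eT^{1-\alpha}$ uses $\Omega(md/\log^2d)$ bits;
\item[(b)] MID uses $O(md\log^2d)$ bits and has regret at most $d^{C_2}\sqrt{T\ln T}$, for an absolute constant $C_2$.
\end{enumerate}
The other implied constants depend only on $e$ and $\alpha$.
\end{corollary}

\begin{proof}
Take $b=1$, $g=\lceil(e+2)\alpha^{-1}\log d\rceil$, $H=2g^2+1$ and $T=2^gH$. For large $C'$, condition \eqref{range} holds and $H\le d$. Then $d^eT^{1-\alpha}\le d^{e+1}2^{(1-\alpha)g}\le2^g/d<\frac35 2^g$, so Theorem~\ref{lower} gives (a). Theorem~\ref{upper} gives (b), since $B\le2d$.
\end{proof}

The lower bound extends to Gaussian transition noise, as in the kernelized nonlinear regulator of \citet{kakade}.

\begin{corollary}[Gaussian noise]
Assume \eqref{range} with $H=2g^2+1$. Let $0<\zeta\le1/100$ and $b=\sqrt{2\ln(2mH2^g/\zeta)}$, and run the family of Theorem~\ref{lower} with $\nu=\mathcal N(0,I)$. Then the formula for $Q_h^\star$ on $\mathcal S_h$ holds with error at most $\zeta$. Every learner with at most $c\,md/g^2$ bits has, on some member of the family, $\Regret(\tau H)\ge\tau/2$ for all $\tau\le2^g$.
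\end{corollary}

\begin{proof}
Couple each Gaussian noise vector with one conditioned on $[-b,b]^m$, so that they differ with probability at most $2me^{-b^2/2}=\zeta/(H2^g)$. In the construction of Appendix~\ref{app:lower}, mean rewards lie in $[-2,2]$ and $g\ge10$. Hence the value of any policy from any state changes by at most $4H\zeta2^{-g}\le\zeta$. The first $2^g$ episodes of the two runs agree with probability at least $1-\zeta$. By Theorem~\ref{lower}(ii), the regret is at least $(3/4-\zeta)(4/5-2\zeta)\tau\ge\tau/2$.
\end{proof}

\section{DISCUSSION}

In kernelized MDPs, a simple optimal value function does not make model-free learning possible. In the worst case, exploration requires about as much memory as the transition model, and that much memory suffices for $\sqrt T$ regret.

Our hard kernel is designed for the purpose, and its action set is a hypercube. We do not know whether the same separation holds for squared exponential or Mat\'ern kernels, or when $V^\star$ must be affine on the whole state space. The polynomial in Theorem~\ref{upper} is much larger than that of GP-UCRL, and it remains open whether $\tilde O(md)$ bits suffice for the optimal dependence on $m$ and $d$.

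\appendix

\section{PRELIMINARIES}

\subsection{Results on Codes and Gaussian Matrices}

Let $\mathcal U=\{\pm1\}^\kappa$, and call its elements \emph{keys}. Given a map $w:\mathcal U\to\R^n$ and a sequence of keys $u_1,\dots,u_q$, call the index $i$ \emph{stale} if the squared distance from $w(u_i)$ to the span of $w(u_1),\dots,w(u_{i-1})$ is less than $1/2$. Otherwise call it \emph{fresh}.

\begin{lemma}[Two codes]\label{lem:codes}
Let $\kappa\ge8$ and $n\ge64\kappa$. There are maps $v:\mathcal U\to\{\pm(100\kappa)^{-1/2}\}^{100\kappa}$ and $w:\mathcal U\to\{\pm n^{-1/2}\}^n$ such that:
\begin{enumerate}
\item[(a)] $|\ip{v(u)}{v(u')}|\le1/5$ whenever $u\ne u'$;
\item[(b)] for $1\le q\le n/8$, every sequence of $q$ distinct keys has fewer than $q/4$ stale indices.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all signs independently and uniformly. By Hoeffding's inequality, a given pair violates (a) with probability at most $2e^{-2\kappa}$. There are fewer than $4^\kappa/2$ pairs, so a suitable $v$ exists.

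For (b), let $P$ be an orthogonal projection of rank $r\le n/8$. Let $X$ be uniform on $\{\pm1\}^n$, and let $\Gamma$ be an independent standard Gaussian vector. Then
\[
\E e^{\norm{PX}_2^2/4}=\E e^{\ip{P\Gamma}{X}/\sqrt2}\le\E e^{\norm{P\Gamma}_2^2/4}=2^{r/2}.
\]
Hence $\Prob[\norm{PX}_2^2>n/2]\le2^{r/2}e^{-n/8}\le e^{-n/16}$. So in a fixed sequence of distinct keys, each index is stale with probability at most $e^{-n/16}$, conditionally on the earlier codewords. A fixed set of at least $q/4$ indices is entirely stale with probability at most $e^{-nq/64}\le e^{-\kappa q}$. Summing over $q$, sequences and index sets, (b) fails with probability at most $\sum_{q\ge1}(2^{\kappa+1}e^{-\kappa})^q\le1/3$.
\end{proof}

\begin{lemma}[Few adaptive queries have small answers]\label{lem:query}
Let $w$ be as in Lemma~\ref{lem:codes}, and let $k\ge8$ and $q\le n/8$. Let $A\in\R^{k\times n}$ have independent $\mathcal N(0,64b^2)$ entries. A deterministic procedure adaptively chooses at most $q$ distinct keys, and is told $Aw(u)$ after choosing $u$. The probability that more than $q/2$ of its keys satisfy $\norm{Aw(u)}_\infty\le3b$ is at most $2^{-kq/8}$.
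\end{lemma}

\begin{proof}
Condition on the first $i-1$ answers. They determine $u_i$ and the restriction of $A$ to the span of the earlier codewords. By rotation invariance and induction on $i$, the restriction of $A$ to the orthogonal complement still has its original Gaussian law. If $i$ is fresh, the coordinates of $Aw(u_i)$ are therefore conditionally independent Gaussians of variance at least $32b^2$. Each lies in $[-3b,3b]$ with probability at most $6/\sqrt{64\pi}<1/2$.

Thus the event that query $i$ is made, is fresh and has $\norm{Aw(u_i)}_\infty\le3b$ has conditional probability at most $2^{-k}$. By Lemma~\ref{lem:codes}(b), the event in the statement requires this to happen for more than $q/4$ indices. Its probability is at most $2^q2^{-kq/4}\le2^{-kq/8}$.
\end{proof}

\subsection{Results on Kernelized MDPs}

\begin{lemma}[Change of model]\label{lem:change}
Assume (S). Let $W,W'\in\mathcal W$, let $\pi$ be a policy, and put $\varepsilon=\norm{W-W'}_{\Sigma_\pi(W)}$. Then
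\[
|V_\pi(W)-V_\pi(W')|\le5BH^{3/2}\varepsilon,\qquad
\Sigma_\pi(W')\preceq2\Sigma_\pi(W)+6H^2\varepsilon^2I .
\]
\end{lemma}

\begin{proof}
Let $P_h$ be the law of an episode under $\pi$ when $y_1,\dots,y_h$ are generated with $W$ and the later observations with $W'$. The laws $P_h$ and $P_{h-1}$ differ only in the conditional law of $y_h$. Assumption (S), together with the same bound for the Gaussian reward noise, gives
\[
D^2(P_h,P_{h-1})\le3\,\E_W^\pi\norm{(W-W')\phi(z_h)}_2^2 .
\]
By the triangle and Cauchy--Schwarz inequalities, $D^2(P_H,P_0)\le3H\varepsilon^2$.

Under $P_H$, replacing the mean rewards of $W$ by those of $W'$ changes the expected total by at most $\sqrt H\varepsilon$. The total mean reward is at most $BH$ in absolute value, so then replacing $P_H$ by $P_0$ changes it by at most $2BH\sqrt{3H}\varepsilon$. This proves the first claim.

For the second, densities satisfy $f'\le2f+2(\sqrt f-\sqrt{f'})^2$. Integrate this against $\sum_h\ip{x}{\phi(z_h)}^2\in[0,H]$, for each unit vector $x$.
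\end{proof}

\begin{lemma}[Existence of the design]\label{lem:design}
For all $W\in\mathcal W$ and $\eta>0$, some policy $p$ satisfies \eqref{design}.
\end{lemma}

\begin{proof}
The set of pairs $(V_\pi(W),\Sigma_\pi(W))$ is bounded. It is convex because policies can be mixed. Let $(V,\Sigma)$ maximize $V+\eta\ln\det(\eta^2I+\Sigma)$ over its closure. First-order optimality gives, for every $\pi$,
\[
V_\pi(W)+\eta\tr\big((\eta^2I+\Sigma)^{-1}\Sigma_\pi(W)\big)
\le V+\eta\tr\big((\eta^2I+\Sigma)^{-1}\Sigma\big)\le V+\eta d .
\]
The left side is continuous in $\Sigma$, uniformly in $\pi$. So any policy whose pair is close enough to $(V,\Sigma)$ satisfies \eqref{design}.
\end{proof}

\section{ANALYSIS OF MODEL-FREE LEARNERS}\label{app:lower}

\subsection{The Hard Family}

Set
\[
J=2g,\qquad\kappa=\lfloor m/3\rfloor,\qquad k=\Big\lfloor\frac{\kappa}{17J}\Big\rfloor,\qquad
n=\Big\lfloor\frac d{2J}\Big\rfloor,\qquad q_0=32J,
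\]
and let $\bar q$ be the largest number of the form $2^iq_0$ that is at most $n/8$. For $C$ large and $c$ small, \eqref{range} and $N\le c\,md/g^2$ imply
\begin{equation}\label{params}
g\ge10,\qquad k\ge4\log d\ge8,\qquad n\ge64\kappa,\qquad 256J\le\bar q\le2^g,\qquad N\le k\bar q/16 .
\end{equation}
Fix codes $v,w$ from Lemma~\ref{lem:codes}, and take $\mathcal A=\mathcal U$. An instance is specified by a key $u_\star$ and a matrix $A=[A_1\ \cdots\ A_J]$ with blocks $A_j\in\R^{k\times n}$. Write $v_\star=v(u_\star)$.

\paragraph{States}
The signs of the first $\kappa$ coordinates of a state encode a \emph{label}, with $\operatorname{sign}(0)=1$. The labels are $\mathsf{start}$, $\mathsf{end}$ and the pairs $(t,j)$, where $0\le t<g$ is the \emph{round} and $1\le j\le J$ is the \emph{level}. There are fewer than $2^\kappa$ labels, and unused sign patterns mean $\mathsf{end}$. The signs of the next $\kappa$ coordinates give the \emph{current key}. The next $k$ coordinates form the \emph{test vector} $x$. The remaining coordinates are ignored and have mean zero after every transition. The initial state has label $\mathsf{start}$.

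After each transition, the label and key coordinates have means $\pm2b$, so the noise never changes their signs. To \emph{submit $u$ at $(t,j)$} is to move to a state with label $(t,j)$, current key $u$, and test vector of mean $A_jw(u)$. To \emph{stop} is to move to a state with label $\mathsf{end}$, a fixed key, and test vector of mean zero.

\paragraph{Transitions and mean rewards}
At $\mathsf{start}$, action $a$ submits $a$ at $(0,1)$. At $\mathsf{end}$, every action stops. Both have mean reward zero. At a state with label $(t,j)$, key $u$ and test vector $x$, there are two cases.
\begin{itemize}
\item \emph{Pass:} $\norm{x}_\infty\le2b$. The action is ignored. If $j<J$, submit $u$ at $(t,j+1)$, with mean reward zero. If $j=J$, stop with mean reward $2^{-t}\ip{v(u)}{v_\star}$.
\item \emph{Fail:} $\norm{x}_\infty>2b$. Action $a$ selects a new key $u'\ne u$, namely $u'=a$ if $a\ne u$ and $u'=-u$ otherwise. The mean reward is $2^{-t}\big(\ip{v(u)}{v(u')}-\frac12\big)$. If $t<g-1$, submit $u'$ at $(t+1,1)$. If $t=g-1$, stop, and add the \emph{residual payment} $2^{-g}\ip{v(u')}{v_\star}$ to the mean reward.
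\end{itemize}

\paragraph{Features}
Let $\theta_\star=(1,v_\star)$. Define $\psi(s,a)\in\R^{100\kappa+1}$ by
\[
\psi(s,a)=\begin{cases}
(0,\ v(a))&\text{at }\mathsf{start},\\
2^{-t}\,(0,\ v(u))&\text{at a passing state},\\
2^{-t}\big(\ip{v(u)}{v(u')}-\tfrac12,\ \tfrac12v(u')\big)&\text{at a failing state},\\
0&\text{at }\mathsf{end}.
\end{cases}
\]
The mean reward is $\ip{\theta_\star}{\rho(s,a)}$. Here $\rho=\psi$ if the transition stops, and otherwise $\rho$ is $\psi$ with all but its first coordinate set to zero. Let $\chi(s,a)$ be the $2\kappa$ signs of the next label and key, divided by $\sqrt{2\kappa}$. Let $\omega(s,a)\in\R^{Jn}$ equal $w(u)$ in block $j$ and zero elsewhere if the transition submits a key $u$ at level $j$, and let $\omega=0$ if it stops.

These four maps have norm at most one and do not depend on $(A,u_\star)$. Put $\phi=\frac12(\psi,\rho,\chi,\omega)$. It has $202\kappa+2+Jn\le d$ coordinates, and we pad it with zeros. The mean of the next label and key is $2b\sqrt{2\kappa}\,\chi$, and the mean test vector is $A\omega$. So the instance has the form \eqref{model}, with
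\[
\norm{W_\star}_F^2=64b^2\kappa^2+4\norm{A}_F^2+8 .
\]
The family $\mathcal M$ consists of the instances with $\norm{A}_F^2\le b^2md/2$ and
\begin{equation}\label{plant}
\norm{A_jw(u_\star)}_\infty\le b\qquad\text{for }1\le j\le J .
\end{equation}
For these, $\norm{W_\star}_F\le2b\sqrt{md}$.

\subsection{Linearity of the Optimal Values: Proof of Theorem~\ref{lower}(i)}

Give $\mathsf{start}$, $(t,j)$ and $\mathsf{end}$ the \emph{positions} $0$, $tJ+j$ and $\infty$. Every transition from a finite position increases the position. Let $\mathcal S_h$ be the set of states with position at least $h-1$. It contains every state that can occur at period $h$. Since $H>gJ$, every trajectory from $\mathcal S_h$ at period $h$ stops within the horizon.

We prove two statements together, by backward induction on the position.
\begin{enumerate}
\item[(1)] For $s\in\mathcal S_h$, we have $Q_h^\star(s,a)=\ip{\theta_\star}{\psi(s,a)}$.
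\item[(2)] If $u$ is submitted at $(t,j)$ from a state in $\mathcal S_h$, the expectation of $V^\star_{h+1}$ at the resulting state is $2^{-t}\ip{v(u)}{v_\star}$.
\end{enumerate}
At a given position, (1) follows from the reward rules and from (2) at later positions. For example, at a failing state the new key contributes $2^{-t-1}\ip{v(u')}{v_\star}$, either by (2) or as the residual payment.

We now derive (2) at label $(t,j)$ from (1) at that label. Passing states have the required value. If $u=u_\star$, then \eqref{plant} and the bound on the noise show that the resulting state always passes. If $u\ne u_\star$, a failing state has value
\[
2^{-t}\max_{u'\ne u}\Big(\ip{v(u)}{v(u')}-\tfrac12+\tfrac12\ip{v(u')}{v_\star}\Big).
\]
For $u'=u_\star$ the bracket equals $\ip{v(u)}{v_\star}\ge-\frac15$. For any other $u'$ it is at most $\frac15-\frac12+\frac1{10}=-\frac15$. So failing states also have value $2^{-t}\ip{v(u)}{v_\star}$, which proves (2).

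The vector $\theta_\star$ is determined by $u_\star$, and $100\kappa+1\le34m$. From any state, a trajectory collects at most $0.7\cdot2^{-t}$ in absolute mean reward for a failure in round $t$, and then at most one final payment, of size at most $2^{-t'}$ with $t'$ larger than every failed round. Hence $|V_h^\star|\le2$. \qed

\medskip
In particular,
\begin{equation}\label{gap}
V_1^\star(s_1)=1,\qquad Q_1^\star(s_1,a)\le1/5\quad\text{for }a\ne u_\star .
\end{equation}

\subsection{Regret Analysis: Proof of Theorem~\ref{lower}(ii)}

Fix a learner with $N$ bits and run it for $\tau=2^g$ episodes. Let $\mathsf{Hit}$ be the event that some episode opens with the action $u_\star$.

We first study a \emph{reference experiment}, with law $\Prob$. The entries of $A$ are independent $\mathcal N(0,64b^2)$ variables. The key $u_\star$ is uniform and independent of $A$, so \eqref{plant} is not imposed. The residual payment is omitted. Let $\Xi$ consist of the learner's seed and all noise variables, drawn in advance and indexed by episode and period.

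For an interval $I$ of episodes and $j\le J$, let $X_j(I)$ be the number of distinct keys submitted at level $j$ during $I$, in any round. Let $X_{J+1}(I)$ be the number of distinct keys that pass level $J$ during $I$. Call $u$ \emph{$j$-small} if $\norm{A_jw(u)}_\infty\le3b$. Since the noise is bounded by $b$,
\begin{equation}\label{small}
\text{every key counted by $X_{j+1}(I)$ is $j$-small and is counted by $X_j(I)$.}
\end{equation}

\begin{lemma}[Few keys pass all tests]\label{lem:few}
$\Prob\big[X_{J+1}([1,\tau])>q_0\big]\le2^{-7Jk}$.
\end{lemma}

\begin{proof}
For $l\le\tau$ and $\mu\in\{0,1\}^N$, consider the run that starts at episode $l$ with memory $\mu$ and continues to episode $\tau$, using the same $A$, $u_\star$ and $\Xi$. Let $F(j,l,\mu,q)$ be the event that, among the first $q$ distinct keys this run submits at level $j$ (all of them, if there are fewer), more than $q/2$ are $j$-small.

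Fix $\mu$, and condition on $\Xi$, $u_\star$ and the blocks other than $A_j$. The run is then a deterministic procedure that accesses $A_j$ only through the products $A_jw(u)$ for keys submitted at level $j$. By Lemma~\ref{lem:query}, $\Prob[F(j,l,\mu,q)]\le2^{-kq/8}$ for $q\le\bar q$.

Let $F$ be the union of the events $F(j,l,\mu,\bar q)$ over all $j,l,\mu$, and of the events $F(j,1,0,q)$ over all $j$ and $q\in\{2q_0,4q_0,\dots,\bar q\}$. By \eqref{params},
\[
\Prob[F]\le J2^{g+N-k\bar q/8}+Jg\,2^{-kq_0/4}\le J2^{g-16Jk}+Jg\,2^{-8Jk}\le2^{-7Jk}.
\]

Suppose that $F$ does not occur. From any episode $l$ onward, the actual run coincides with the run started from $(l,\mu_l)$. The word $\mu_l$ depends on $A$, but the union above covers every word. By \eqref{small}, for every interval $I$ and every $j\le J$,
\[
X_j(I)\le\bar q\quad\Longrightarrow\quad X_{j+1}(I)\le\bar q/2 .
\]

We claim that $X_j(I)\le\bar q$ for every interval of $2^{j-1}$ episodes and every $j\le g+1$. For $j=1$, one episode submits at most $g\le\bar q$ keys at level one. For the induction step, split an interval of $2^j$ episodes into halves. Each half has $X_j\le\bar q$, and hence $X_{j+1}\le\bar q/2$. So the whole interval has $X_{j+1}\le\bar q$. In particular, $X_{g+1}([1,\tau])\le\bar q$.

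We now use the events $F(j,1,0,q)$. For $q\in\{2q_0,\dots,\bar q\}$, the bound $X_j([1,\tau])\le q$ implies $X_{j+1}([1,\tau])\le q/2$. Since $\bar q\le2^g$, the bound falls to $q_0$ within the remaining $g$ levels. It then stays there, because $X_{j+1}\le X_j$.
\end{proof}

\begin{lemma}[The optimal key is not found]\label{lem:hit}
$\Prob[\mathsf{Hit}]\le2^{-6Jk}$.
\end{lemma}

\begin{proof}
Condition on $A$ and $\Xi$. The run depends on $u_\star$ only through the numbers $\ip{v(u)}{v_\star}$ for keys $u$ that pass level $J$. Each such number has at most $100\kappa+1\le d$ possible values. So the run is a decision tree with branching at most $d$, which makes one query for each new key that passes level $J$.

This tree has at most $d^{q_0}$ leaves of depth at most $q_0$, and each leaf determines all $\tau$ opening actions. Hence at most $\tau d^{q_0}$ values of $u_\star$ lead to both $\mathsf{Hit}$ and $X_{J+1}([1,\tau])\le q_0$. Since $u_\star$ is uniform, these values have probability at most
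\[
2^{g+32J\log d-\kappa}\le2^{Jk+8Jk-17Jk}=2^{-8Jk}.
\]
Adding the bound of Lemma~\ref{lem:few} proves the claim.
\end{proof}

It remains to pass from the reference experiment to a member of $\mathcal M$.

\paragraph{Planting the key}
Let $E$ be the event \eqref{plant}. Given $u_\star$, the $Jk$ coordinates in \eqref{plant} are independent $\mathcal N(0,64b^2)$ variables. Each lies in $[-b,b]$ with probability more than $1/16$. Thus $\Prob[E]\ge2^{-4Jk}$, and Lemma~\ref{lem:hit} gives
\[
\Prob[\mathsf{Hit}\mid E]\le2^{-2Jk}\le1/32 .
\]

\paragraph{Restoring the residual payment}
Fix $(A,u_\star)$. Restoring the payment shifts at most one Gaussian reward per episode, by at most $2^{-g}$. By the chain rule, the Kullback--Leibler divergence between the laws of the two runs is at most $\tau4^{-g}/2$. By Pinsker's inequality, the probability of $\mathsf{Hit}$ changes by at most $2^{-g/2}/2\le1/32$.

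Now draw $(A,u_\star)$ from $\Prob[\,\cdot\mid E]$ and run the true MDP. The overall probability of $\mathsf{Hit}$ is at most $1/16$. By Markov's inequality, the instances on which $\mathsf{Hit}$ has probability more than $1/4$ have measure at most $1/4$.

\paragraph{Bounding the norm}
Conditioning on $E$ confines the component of each row of $A_j$ along $w(u_\star)$ to $[-b,b]$, and leaves the orthogonal components unchanged. Since $Jn\le d/2$ and $k\le m/1020$,
\[
\E\big[\norm{A}_F^2\mid E\big]\le64b^2Jkn\le b^2md/30 .
\]
So $\norm{A}_F^2>b^2md/2$ has conditional probability at most $1/15$.

As $1/4+1/15<1$, there is an instance in $\mathcal M$ on which $\mathsf{Hit}$ has probability at most $1/4$. By \eqref{gap}, each of the first $2^g$ episodes then contributes at least $\frac34\cdot\frac45=\frac35$ to the regret. \qed

\section{ANALYSIS OF MID}

Call $(W_0,\eta)$ \emph{accurate} if $W_0\in\mathcal W$ and
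\[
\norm{W_0-W_\star}_{\Sigma_p(W_\star)}\le\eta,\qquad\text{where }p=\pi(W_0,\eta).
\]
That is, $W_0$ predicts well on the data produced by its own design. The initial pair $(0,B\sqrt H)$ is accurate.

\subsection{Localization}

\begin{lemma}[An accurate model controls the next epoch]\label{lem:local}
Let $(W_0,\eta)$ be accurate and let $\Lambda=\Lambda(W_0,\eta)$. Then $\norm{W_0-W_\star}_\Lambda\le K_1\eta$. Moreover, if $W\in\mathcal W$ and $\norm{W-W_\star}_\Lambda\le K_1\eta$, then $p'=\pi(W,\eta/2)$ satisfies
\[
V_1^\star(s_1)-V_{p'}(W_\star)\le K_3\eta,\qquad\tr\big(\Lambda^{-1}\Sigma_{p'}(W_\star)\big)\le K_3 .
\]
\end{lemma}

\begin{proof}
Let $p=\pi(W_0,\eta)$. By Lemma~\ref{lem:change}, $\Lambda\preceq2\Sigma_p(W_\star)+(1+6H^2)\eta^2I$. Hence
\[
\norm{W_0-W_\star}_\Lambda^2\le\big(2+4B^2(1+6H^2)\big)\eta^2\le K_1^2\eta^2 .
\]

Put $t_\pi=\tr(\Lambda^{-1}\Sigma_\pi(W_0))$, so that $\Sigma_\pi(W_0)\preceq t_\pi\Lambda$ and $t_p\le d$. Put $L=10BH^{3/2}K_1$, so that $K_2=7d+2L^2$. Both $W$ and $W_\star$ are within $2K_1\eta$ of $W_0$ in $\norm{\cdot}_\Lambda$. For $U\in\{W,W_\star\}$ and every $\pi$, Lemma~\ref{lem:change} and then \eqref{design} give
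\begin{align}
|V_\pi(U)-V_\pi(W_0)|&\le L\eta\sqrt{t_\pi},\label{close}\\
V_\pi(U)&\le V_p(W_0)+\eta\big(2d-t_\pi+L\sqrt{t_\pi}\big).\label{above}
\end{align}
On the other hand, \eqref{design} for $(W,\eta/2)$ and \eqref{close} give
\begin{equation}\label{below}
V_{p'}(W)\ge V_p(W)-\eta d\ge V_p(W_0)-\eta\big(d+L\sqrt d\big).
\end{equation}
Comparing \eqref{above} with \eqref{below} yields $t_{p'}\le3d+L\sqrt d+L\sqrt{t_{p'}}$. Therefore $t_{p'}\le6d+2L\sqrt d+L^2\le K_2$.

By \eqref{above}, $V_1^\star(s_1)\le V_p(W_0)+\eta(2d+L^2/4)$. By \eqref{close}, $V_{p'}(W_\star)\ge V_{p'}(W)-2L\eta\sqrt{K_2}$. Together with \eqref{below},
\[
V_1^\star(s_1)-V_{p'}(W_\star)\le\eta\big(3d+L^2/4+L\sqrt d+2L\sqrt{K_2}\big)\le2K_2\eta\le K_3\eta .
\]
Finally, Lemma~\ref{lem:change} gives $\Sigma_{p'}(W_\star)\preceq2\Sigma_{p'}(W_0)+6H^2K_1^2\eta^2t_{p'}I$. The trace bound follows, since $\tr\Lambda^{-1}\le d/\eta^2$.
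\end{proof}

\subsection{Regret Analysis: Proof of Theorem~\ref{upper}}

\paragraph{Memory and precision}
MID stores $O(\ln T)$ matrices of size $(m+1)\times d$, with $O(\log Z)$ bits per entry, and a few counters bounded by $T$. This is the stated memory bound.

A completed epoch with parameter $\eta$ lasts at least $1/\eta^2$ episodes. So every value of $\eta$ that is used lies in $[1/(2\sqrt T),B\sqrt H]$. The numbers $\xi$ and $\beta$, the eigenvalues of $\Lambda$, and the reciprocals of all of these are therefore bounded by a fixed power of $2mdHBT$. For $C_0$ large enough, rounding has the following effects.
\begin{itemize}
\item It moves each batch average by at most $\xi/12$ in $\norm{\cdot}_{\Lambda^{-1}}$.
\item It keeps $W$ in $\mathcal W$, and changes $\norm{W-W_\star}_\Lambda^2$ by at most $\beta^2/(128K_3^2)$.
\end{itemize}
By Chebyshev's inequality, with probability at least $1-1/T$ all noise vectors have norm at most $(m+1)T$, and then no clipping occurs. We analyze the algorithm without clipping and charge this probability at the end.

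\paragraph{One iteration}
We maintain the invariant that $(W_0,\eta)$ is accurate and $\norm{W-W_\star}_\Lambda\le K_1\eta$. At the start of an epoch $W=W_0$, so the second condition follows from the first by Lemma~\ref{lem:local}.

Assume the invariant. Write $\Delta=W-W_\star$, $p'=\pi(W,\eta/2)$ and $\Sigma=\Sigma_{p'}(W_\star)$. Given the past, the matrices $G$ of this iteration are independent, with mean $\bar G=\Delta\Sigma$. The noise at period $h$ is independent of $z_h$, so Cauchy--Schwarz and Lemma~\ref{lem:local} give
\[
\E\norm{G}_{\Lambda^{-1}}^2\le H(4B^2+m+1)\tr(\Lambda^{-1}\Sigma)\le K_4 .
\]
By Chebyshev's inequality, each rounded batch average is within $\xi/4+\xi/12=\xi/3$ of $\bar G$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the batches with probability at least $1-T^{-2}$. In that case the selection rule has a candidate. Since two majorities intersect,
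\begin{equation}\label{estimate}
\norm{\widehat G-\bar G}_{\Lambda^{-1}}\le\xi .
\end{equation}
Assume \eqref{estimate}, and note that $\xi\le\beta/2$ and $K_1\eta\xi=\beta^2/(8K_3)$.

Suppose first that $\norm{\widehat G}_{\Lambda^{-1}}\le\beta$. Then
\[
\norm{\Delta}_\Sigma^2=\tr(\Delta\bar G^\top)\le\norm{\Delta}_\Lambda\norm{\bar G}_{\Lambda^{-1}}\le2K_1\eta\beta=\eta^2/4 .
\]
So $(W,\eta/2)$ is accurate, and the next epoch starts with the invariant in force.

Otherwise, $\norm{\bar G}_{\Lambda^{-1}}\ge\norm{\widehat G}_{\Lambda^{-1}}/2$. Lemma~\ref{lem:local} gives $\Sigma\preceq K_3\Lambda$, and hence $\Sigma\Lambda^{-1}\Sigma\preceq K_3\Sigma$. Therefore
\[
\tr(\Delta\widehat G^\top)\ge\norm{\Delta}_\Sigma^2-K_1\eta\xi
\ge\frac{\norm{\bar G}_{\Lambda^{-1}}^2}{K_3}-\frac{\beta^2}{8K_3}
\ge\frac{\norm{\widehat G}_{\Lambda^{-1}}^2}{8K_3}.
\]
Expanding the square gives
\[
\Big\lVert\Delta-\frac{\widehat G\Lambda^{-1}}{8K_3}\Big\rVert_\Lambda^2
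\le\norm{\Delta}_\Lambda^2-\frac{\norm{\widehat G}_{\Lambda^{-1}}^2}{64K_3^2}
\le\norm{\Delta}_\Lambda^2-\frac{\beta^2}{64K_3^2}.
\]
Projection onto $\mathcal W$ does not increase the distance to $W_\star$. After rounding, $\norm{W-W_\star}_\Lambda^2$ has still decreased by at least $\beta^2/(128K_3^2)$. So the invariant is preserved, and an epoch has at most $1+2^{13}K_1^4K_3^2$ iterations.

\paragraph{Summing over epochs}
With probability at least $1-2/T$, no clipping occurs and \eqref{estimate} holds in every completed iteration. On this event, an epoch with parameter $\eta$ has at most $\min\{\tau,K_5\ln T/\eta^2\}$ episodes, where $K_5$ is a fixed polynomial in $m,d,H,B$. By Lemma~\ref{lem:local}, the policy used in each of them is within $K_3\eta$ of optimal. Since $\eta$ halves from one epoch to the next, the total suboptimality is at most
\[
\sum_\eta K_3\min\Big\{\eta\tau,\ \frac{K_5\ln T}{\eta}\Big\}\le4K_3\sqrt{K_5\tau\ln T}.
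\]
Outside this event the total suboptimality is at most $2BT$, which adds at most $4B$ to the regret. \qed

\end{document}
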